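# The Cost of Following Gradient Systems and Index 2 Gradient DAEs over Long Time Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimization problems can be solved by integrating a gradient system or a corresponding index 2 differential algebraic equation (DAE). We determine, up to logarithmic factors, how many evaluations of the objective this takes in the worst case over all dimensions. Let the objective be nonnegative and initially at most 1. Let its Hessian be bounded by $L\ge1$ and its derivatives of orders $3,\dots,r+1$ by 1, where $r\ge2$. To compute a curve with defect $\tau\le cT^{-1/2}$ on $[0,T]$, $T\ge1$, it is necessary and sufficient to use $K=T^{3/4}+T^{1/2}\tau^{-1/r}$ evaluations with Hessians, or $K+\sqrt{KLT}$ evaluations with gradients only. The same holds, with $L=1$, for the DAE with known regular constraints and bounded data. No amount of smoothness removes the term $T^{3/4}$. Consequently, for $r\ge3$, following the flow to an $\varepsilon$-stationary point requires order $\varepsilon^{-7/4}$ gradients, whereas known methods that leave the trajectory need only about $\varepsilon^{-5/3}$.

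## 1 Introduction

Differential algebraic equations of index 2 provide one route to the minimization of a function $f$ subject to $g(u)=0$. Schropp [12] proposed to integrate

$$\dot u=-\nabla f(u)+Dg(u)^T\lambda,\qquad \dot v=-B(u)v,\qquad 0=g(u)-v, \tag{1.1}$$

with inequality constraints included through slack variables. With $Dg^+=Dg^T(DgDg^T)^{-1}$ the underlying ordinary differential equation is

$$\dot u=F(u):=-(I-Dg^+Dg)\nabla f-Dg^+Bg. \tag{1.2}$$

Without constraints this is the gradient system $\dot u=-\nabla f(u)$.

In Schropp [13] half-explicit Runge-Kutta and BDF-like methods with small constant step size are shown to converge to equilibria of (1.1), provided these are hyperbolic. The practical questions are treated there by experiment. How large can variable steps become? When do implicit methods pay off? Can the approach compete with methods, such as SQP, that do not follow a trajectory? In the present paper we answer these questions in terms of the worst case number of evaluations of $f$ and its derivatives.

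Two theories are relevant. For initial value problems with $r$ bounded derivatives on a fixed interval, the optimal cost is of order $\tau^{-1/r}$ (Kacewicz [8]; see Corless [4] for the defect as a measure of accuracy). These results do not use gradient structure, and the corresponding methods have a cost proportional to the length of the interval.

For the search of a point with $|\nabla f|\le\varepsilon$ and a Lipschitz Hessian, the optimal number of Hessians is of order $\varepsilon^{-3/2}$ (Nesterov, Polyak [10]; Carmon, Duchi, Hinder, Sidford [3]). Up to a logarithm, $\varepsilon^{-7/4}$ gradients suffice, and $\varepsilon^{-5/3}$ suffice if the third derivative is Lipschitz (Carmon et al. [2]). Zhou [16] showed that both exponents are optimal for deterministic methods. These algorithms are free to jump, and their iterates need not approximate a solution of the differential equation.

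We show that nonconvex gradient systems can be integrated to any polynomially small defect at a cost sublinear in $T$, given enough smoothness, and we find the exact exponents. The upper bound combines geometric meshes (Schötzau, Schwab [11]), polynomial approximation of the exponential (Hochbruck, Lubich [6]), the principle "convex until proven guilty" of [2], and the comparison of two nearby trajectories (Jin et al. [7]).

The main difficulty is the lower bound $T^{3/4}$ for arbitrarily smooth functions. On the relevant length scale such a function is nearly a cubic polynomial, and a cubic has at most one strict local minimum. So the usual chains of bistable variables are not available. A chain of unstable variables does not work either, since an algorithm may use its defect to release all of them at once. We construct a cubic gradient system in which a travelling front generates oscillations that stabilize the unstable variables ahead of it. Stabilization by oscillating coefficients is classical in control theory (Meerkov [9]). Here the controller has to be part of the gradient system itself.

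## 2 The main results

We use Euclidean norms and the induced norms of multilinear maps. For an integer $r\ge2$ and $L\ge1$, let $\mathcal F_r(L)$ consist of all $f\in C^{r+1}(\mathbb R^N)$, $N$ arbitrary, with

$$f\ge0,\qquad f(0)\le1,\qquad \|D^2f\|\le L,\qquad \|D^if\|\le1\quad(3\le i\le r+1).$$

A *$\tau$-solution* of $\dot u=F(u)$ is a continuous, piecewise $C^1$ curve with $|\dot u-F(u)|\le\tau$.

An evaluation of *type 1* returns $f$ and $\nabla f$ at a chosen point. An evaluation of *type 2* also returns $\nabla^2f$. Arithmetic is exact and free. Let $n_i$ be the least number of evaluations of type $i$ with which an algorithm can compute, for every $f\in\mathcal F_r(L)$, a $\tau$-solution of $\dot u=-\nabla f(u)$, $u(0)=0$, on $[0,T]$. Put

$$K=T^{3/4}+T^{1/2}\tau^{-1/r},\qquad \ell=\log(L/\tau).$$

**Theorem 2.1** *For every $r\ge2$ there are $c,C>0$ such that, for $L,T\ge1$ and $0<\tau\le cT^{-1/2}$,*

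$$cK\le n_2\le C\ell^CK,\qquad c\big(K+\sqrt{KLT}\big)\le n_1\le C\ell^C\big(K+\sqrt{KLT}\big). \tag{2.1}$$

*The upper bounds are attained by deterministic algorithms. The lower bounds also hold for randomized algorithms with success probability $2/3$.*

The restriction on $\tau$ is natural, because the mean speed of the exact solution is at most $T^{-1/2}$.

For the DAE we assume, with some $\beta\ge1$:

(A1) $f$, $Dg$ and $B$ are of class $C^{r+1}$, $C^{r+1}$ and $C^r$. They and their derivatives up to these orders are bounded by $\beta$.

(A2) On $D=\{|g|<1/\beta\}$ we have $DgDg^T\ge I/\beta$ and $\mu_2(-B)\le-1/\beta$, where $\mu_2$ is the logarithmic norm.

(A3) $|g(u_0)|\le1/(2\beta)$.

The functions $g$ and $B$ are regarded as known, so only evaluations of $f$ are counted. A $\tau$-solution of (1.2), completed by $v=g(u)$ and the consistent multiplier, satisfies the algebraic equation in (1.1) exactly and the differential equations up to $O(\tau)$.

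**Theorem 2.2** *For the computation of a $\tau$-solution of (1.2), $u(0)=u_0$, under (A1)-(A3), Theorem 2.1 holds with $L=1$ and with constants depending only on $r$ and $\beta$. The computed curve satisfies $g(u(t))=0$ for $t\ge C\ell$.*

**Corollary 2.3** *Fix $r\ge2$ and $L\ge1$, and let $c'>0$ be sufficiently small. Consider the task of computing, for $f\in\mathcal F_r(L)$, a $c'\varepsilon$-solution that starts at $0$ and ends at a point with $|\nabla f|\le\varepsilon$. As $\varepsilon\to0$, the optimal number of evaluations is $\varepsilon^{-3/2}$ for type 2 and $\varepsilon^{-7/4}$ for type 1, up to logarithmic factors.*

Let us describe the consequences. If $\tau=T^{-A}$ with $A>1/2$, $r\ge4A$ and $L=1$, the two costs are $T^{3/4}$ and $T^{7/8}$. Thus mean step sizes of about $T^{1/4}$ are always possible, without convexity or hyperbolicity, and no method can guarantee more time per evaluation.

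Half-explicit methods are of type 1, while BDF methods with exact Newton matrices are of type 2. The value of Jacobians is the factor $1+\sqrt{LT/K}$, which is bounded in the nonstiff regime $K\ge LT$.

For $r=2$, Corollary 2.3 says that following the flow is as cheap as any other way to a stationary point. For $r\ge3$ this is false, since $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ gradients suffice by [2].

The results concern the defect and not the global error, which may grow exponentially. The lower bounds use large dimensions. We do not determine the logarithmic factors, and we do not claim that existing BDF codes attain the upper bounds.

## 3 Construction of the discrete dynamics

In this section $C$ depends only on $r$, and $c$ is so small that $\ell$ is large. Put

$$\delta=\ell^{-2}\min(\tau^{1/r},T^{-1/4}),\qquad \gamma_0=(\delta\sqrt T)^{-1}.$$

Then

$$\delta\le\ell^{-4}\gamma_0,\qquad \delta^r\le\ell^{-4}\tau,\qquad \tau\le\delta\gamma_0,\qquad \log(L/\delta)\le C\ell. \tag{3.1}$$

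We use the following facts (Trefethen [15], Chapters 8 and 15). If a function is holomorphic and bounded by $M$ in the Bernstein ellipse with parameter $\varrho$, its Chebyshev truncation and interpolant of degree $d$ have errors at most $4M\varrho^{-d}/(\varrho-1)$. The Lebesgue constant of the interpolation is $O(\log d)$.

**Lemma 3.1** *Let $|\nabla f(x)|\le2L$. With $\ell^C$ evaluations of type 2, or $\ell^C(1+L/\gamma_0)^{1/2}$ of type 1, one can compute $\gamma\in\{\gamma_0,2\gamma_0,4\gamma_0,\dots\}$, $h\le1/\gamma$ and a $C\tau\ell^{-3}$-solution $u$ on $[0,h]$ with $u(0)=x$ and $|u-x|\le2\delta$, such that:*

*(i) $h=1/\gamma$ or $|u(h)-x|\ge\delta/2$.*

*(ii) If $\gamma>\gamma_0$, then $\gamma\le4L$, and one also obtains a unit vector $e$ with $\langle e,\nabla^2f(x)e\rangle\le-\gamma/3$ and $|\nabla^2f(x)e|\le4\gamma$.*

**Proof:** Let $A$ be symmetric with $\|A-\nabla^2f(x)\|\le\delta$. Put $a=\nabla f(x)$ and $R(y)=\nabla f(x+y)-a-Ay$. Let $P$ be the Taylor polynomial of $R$ of degree $r-1$. On balls of radius $O(\delta)$ we have $|R-P|\le C\delta^r$, and both maps are $C\delta$-Lipschitz. For $P$ this also holds for complex arguments.

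*Step 1.* We first treat $\dot y=-a-A'y-R(y)$, $y(0)=0$, for any symmetric $A'$ with spectrum in $[-\gamma,2L]$.

Let $p_t(\xi)$ be the Chebyshev truncation of $e^{-t\xi}$ on $[-\gamma,2L+\gamma]$. The ellipse with parameter $1+(1+L/\gamma)^{-1/2}$ lies in $\operatorname{Re}\xi\ge-2\gamma$, and truncation commutes with $\partial_t$. Hence degree $O(\ell\sqrt{1+L/\gamma})$ gives

$$p_0=1,\qquad |p_t(\xi)-e^{-t\xi}|+|\partial_tp_t(\xi)+\xi p_t(\xi)|\le\delta^{r+2}/L\qquad(0\le t\le1/\gamma). \tag{3.2}$$

Define $(\mathcal Lb)(t)=-\int_0^tp_{t-s}(A')b(s)\,ds$ and $y^0=\mathcal La$. Let $h\le1/\gamma$ be maximal with $|y^0|\le\delta$ on $[0,h]$. Use the mesh $0,2^{-\nu}h,\dots,h/2,h$, where $2^{-\nu}h\le1/L$ and $\nu=O(\ell)$. Let $\Pi$ be piecewise Chebyshev interpolation of degree $O(\ell)$ on this mesh, and iterate

$$y^{i+1}=\mathcal L\big(a+\Pi R(y^i)\big). \tag{3.3}$$

To analyse (3.3), consider the convex set $\Omega=\{t\in\mathbb C:|t|<3h,\ \operatorname{Re}t>-1/L\}$. On $\Omega$ we have $\|e^{-tA'}\|\le e^3$. For $\xi\in[-\gamma,2L]$, the function $\omega_t(\xi)=(1-e^{-t\xi})/\xi$ satisfies

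$$|\omega_t(\xi)|\le C\min(h,1/|\xi|)\le C\omega_h(\xi).$$

Since $|\omega_h(A')a|\le2\delta$ by (3.2), we get $|\omega_t(A')a|\le C\delta$ on $\Omega$.

As $h\delta\le\ell^{-4}$, the contraction principle applies to the variation of constants formula along the segments $[0,t]$. It gives a holomorphic solution of $\dot\zeta=-a-A'\zeta-P(\zeta)$, $\zeta(0)=0$, on $\Omega$, with $|\zeta+\omega_t(A')a|\le C\delta\ell^{-4}$. The set $\Omega$ contains the ellipse with parameter 2 of every mesh interval. So we may assume $|\Pi P(\zeta)-P(\zeta)|\le\delta^r$.

With $e_i=\max_{[0,h]}|y^i-\zeta|$ we obtain $e_0\le C\delta\ell^{-4}$ and

$$|\Pi R(y^i)-P(\zeta)|\le C\ell(\delta e_i+\delta^r),\qquad e_{i+1}\le\tfrac12e_i+C\ell^{-3}\delta^{r-1}.$$

After $O(\ell)$ iterations we have $e_i,e_{i+1}\le C\ell^{-3}\delta^{r-1}$. By (3.2), the defect of $y^{i+1}$ is

$$R(y^{i+1})-\Pi R(y^i)+O(\delta^{r+1})=O(\ell\delta^r)=O(\tau\ell^{-3}).$$

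Moreover $|y^{i+1}-y^0|\le\delta/2$, which gives (i).

*Step 2.* We run Step 1 with $A'=A$ for $\gamma=\gamma_0,2\gamma_0,\dots$, without knowing whether $A\ge-\gamma$. All curves of one run lie in a block Krylov space $V$ of dimension at most $\ell^C\sqrt{1+L/\gamma}$, which contains every vector multiplied by $A$. Compute the compression $A_W=P_WAP_W$ to $W=V+AV$.

Suppose $A_W\ge-\gamma$. Since $A_W=A$ on $V$, the run coincides with the one for $A'=A_W$, and the two equations agree along the computed curve. So $u=x+y^{i+1}$ has the required defect, and we stop.

Otherwise we obtain a unit vector $e_0$ with $\langle e_0,Ae_0\rangle<-\gamma$, and we double $\gamma$. This happens only for $\gamma<2L$, hence $O(\ell)$ times.

In the next run we include the Krylov space of $e_0$ in $V$. If that run succeeds with parameter $\gamma$, consider $\tilde e=e^{-A_W/\gamma}e_0$. The Rayleigh quotient decreases along the linear flow. Therefore the Rayleigh quotient of $\tilde e$ is at most $-\gamma/2$, and $|\tilde e|\ge1$. Also $|A_W\tilde e|\le3\gamma$. By (3.1) and (3.2), the normalized vector $p_{1/\gamma}(A)e_0$ satisfies (ii).

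*Step 3.* For type 2 take $A=H:=\nabla^2f(x)$. For type 1 the products are simulated. We may assume that the vectors $q_1,\dots,q_n$ to be multiplied are orthonormal. One difference quotient gives $a_i$ with $|a_i-Hq_i|\le s$, where $s$ is as small as we like. We answer with

$$\tilde a_i=a_i+\sum_{j<i}\big(\langle\tilde a_j,q_i\rangle-\langle a_i,q_j\rangle\big)q_j .$$

The errors $E_i=\tilde a_i-Hq_i$ satisfy $\langle E_i,q_j\rangle=\langle E_j,q_i\rangle$ and $|E_i|\le s\sqrt n$. Put $E=\sum E_iq_i^T$ and $Q=\sum q_iq_i^T$. The symmetric matrix $A=H+E+E^T-QE$ reproduces all answers, and $\|A-H\|\le3ns\le\delta$. ∎

**Proof of the upper bounds in Theorem 2.1:** Along a $\tau$-solution we have $\frac d{dt}f(u)\le(\tau^2-|\dot u|^2)/2$. Hence, on $[0,T]$,

$$f(u)\le\tfrac32,\qquad |\nabla f(u)|\le2L,\qquad \int_0^T|\dot u|^2\,dt\le3. \tag{3.4}$$

We proceed in rounds, and stop as soon as some computed curve reaches time $T$. Call a step of Lemma 3.1 *good* if it has length $1/\gamma_0$ or moves by at least $\delta/2$. A round begins with one step, and it ends there if this step is good.

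Otherwise the step, from a point $x$, has length $1/\gamma$ with $\gamma>\gamma_0$, and it provides a vector $e$. Put $\kappa=\tau/(\ell\gamma)\le\delta/\ell$. We create a second branch by adding $\gamma t\kappa e$ to this step. By (ii) this adds at most $6\tau/\ell$ to the defect. Continue both branches by Lemma 3.1 for the time $20\ell/\gamma$, unless one of the following events occurs.

(a) A branch makes a good step or reaches distance $\delta$ from $x$. We keep this branch and end the round.

(b) A branch makes a step that is not good and has a parameter larger than $\gamma$. We keep this branch and branch anew at that step.

Until then all steps have length at least $1/\gamma$, so there are $O(\ell)$ of them.

Suppose that neither event occurs. The difference $w$ of the branches starts at $\kappa e$. It solves $\dot w=-Hw+d$ with $H=\nabla^2f(x)$ and

$$|d|\le\delta|w|+C\tau\ell^{-3}\le C\gamma\ell^{-2}|w|$$

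as long as $|w|\ge\kappa/2$. As in Agmon, Nirenberg [1], the quotient $\varrho=\langle w,Hw\rangle/|w|^2$ satisfies

$$\dot\varrho=\frac{-2|(H-\varrho)w|^2+2\langle(H-\varrho)w,d\rangle}{|w|^2}\le\frac{|d|^2}{2|w|^2}\le C\gamma^2\ell^{-4}.$$

Thus $\varrho\le-\gamma/4$ throughout, and $|w|$ grows at a rate of at least $\gamma/5$. It reaches $\kappa e^{4\ell}>2\delta$, a contradiction.

Event (b) occurs $O(\ell)$ times per round, so a round takes $O(\ell^2)$ steps. Every completed round adds time $1/\gamma_0$ or arc length $\delta/2$. By (3.4) the total arc length is at most $\sqrt{3T}$. So there are $O(\sqrt T/\delta)=O(\ell^2K)$ rounds. Since $1/\gamma_0\le2T/K$, Lemma 3.1 gives both upper bounds. ∎

**Proof of the upper bounds in Theorem 2.2:** Now constants may also depend on $\beta$. It suffices to achieve defect $O(\tau)$.

Along such a curve, $\frac d{dt}g(u)=-Bg+O(\tau)$. So the curve stays in $D$, and $|g(u)|=O(\tau)$ after a time $O(\ell)$. On this initial interval we use steps of length $\tau^{1/r}$, each consisting of $r+1$ Picard iterations with interpolation of degree $r-1$. This gives defect $O(\tau)$ with $O(\ell\tau^{-1/r})$ evaluations. A linear correction of size $O(\tau)$ over one time unit moves the end point onto $M=\{g=0\}$.

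Apply the implicit function theorem to $\pi+Dg(\pi)^T\mu=u$, $g(\pi)=0$. It shows that the nearest point map $\pi$ has bounded derivatives up to order $r+1$ in a tube of fixed radius around $M$. Put

$$\varphi(y)=f(\pi(y))+\tfrac12|y-\pi(y)|^2,$$

and cut this off smoothly near the boundary of the tube. After a translation, the addition of a constant and a rescaling, $\varphi$ lies in $\mathcal F_r(1)$. One evaluation of $\varphi$ costs one evaluation of $f$.

Compute a $\tau$-solution $y$ for $\varphi$, starting on $M$. Since $D\pi(y)(y-\pi(y))=0$, the distance $d=|y-\pi(y)|$ satisfies $d\dot d\le-d^2+\tau d$. Hence $d\le\tau$. On $M$ we have $-\nabla\varphi=F$, so $\pi(y)$ is a feasible $O(\tau)$-solution of (1.2). ∎

## 4 The lower bounds

The essential tool is a cubic gradient system that emits a long sequence of orthogonal pulses, however the defect is chosen. Let $e_j$ denote the unit vectors.

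**Lemma 4.1** *There are absolute constants $c_*,C_*>0$ with the following property. For every $J$ there are a cubic polynomial $\Phi(z,Y)$, $z\in\mathbb R^{J+2}$, an initial point, and a linear map $Y\mapsto y\in\mathbb R^J$ of norm at most $C_*$, such that:*

*(i) Everywhere,*
$$|\nabla\Phi|\le C_*\Big(1+|z|+\big(\textstyle\sum z_j^4\big)^{1/2}+|Y|^2\Big),\quad \|D^2\Phi\|\le C_*(1+\max|z_j|+|Y|),\quad \|D^3\Phi\|\le C_*.$$

*(ii) Every $c_*$-solution of the gradient system of $\Phi$ from the initial point passes, as long as it is defined, through successive intervals $I_1,\dots,I_J\subset[0,C_*J]$. They have length at least $0.07$, and $|y-e_j/4|\le10^{-3}$ on $I_j$. The interval $I_j$ is the first passage of $z_j$ through $[0.49,0.51]$.*

*(iii) Up to the end of $I_J$ we have $\max|z_j|\le2$, $|Y|\le C_*$, $|y|\le1/2$, $|\Phi|\le C_*J$ and $|\nabla_z\Phi|\ge c_*$.*

The proof is given in the next section.

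We also need to know that $J$ stiff linear problems cost $J$ times as much as one. For a single right-hand side, randomized lower bounds based on random orthogonal matrices are given by Dereziński, Epperly, Meyer [5] and Shamir [14].

**Lemma 4.2** *Let $\omega\ge8$, $\lambda=1-1/\omega$ and $\kappa^2=1-\lambda^2$. Let $S$ be Haar distributed in $O(N)$, put $G=(I-\lambda S)^{-1}$, and let $U=(u_1,\dots,u_J)$ have fixed orthonormal columns. As $N\to\infty$, $\kappa^2U^TG^TGU\to I$ in probability. Moreover, an algorithm using $n\le J\omega/8$ products with $S$ or $S^T$ finds all $\kappa Gu_j$ within distance $1/4$ with a probability that tends to $0$.*

**Proof:** We may assume that each product adds a pair $a_i$, $b_i=Sa_i$ to two orthonormal systems. Either $a_i$ is prescribed and $b_i$ is the answer (a forward product), or conversely. Given the past, the answer is uniformly distributed on the unit sphere orthogonal to the earlier members of its system.

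Let $o_j$ be the normalized outputs. Fix $t_0$ and append $Jt_0$ forward products, so that the span of the $a_i$ contains $S^tu_j$ for all $t<t_0$. Consider the inner products of each answer with the $u_j$, with the earlier $a_l,b_l$, with its own query and, for appended products, with the $o_j$. All of them tend to $0$ in probability.

Suppose first that they vanish. Put $S_i=\sum_{l\le i}b_la_l^T$ and $X_i=(I-\lambda S_i)^{-1}U$. By induction, a backward product gives $X_i=X_{i-1}$, and a forward product gives

$$X_i=X_{i-1}+\lambda b_ia_i^TX_{i-1}.$$

So the columns of $X_i-U$ are combinations of forward answers, and $U^TX_i=I$. For $x=X_{i-1}\xi$, the decomposition $x=U\xi+\lambda S_{i-1}x$ is therefore orthogonal. Hence $|x|^2\le|\xi|^2+\sum_{l<i}\langle a_l,x\rangle^2$, and Bessel's inequality gives $|\langle a_i,x\rangle|\le|\xi|$.

Thus every product increases the squared Frobenius norm of $X_i$ by at most 1. The appended increments are orthogonal to the $o_j$. So the final matrix $X$ satisfies

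$$U^TX=I,\qquad \sum_j\langle o_j,Xe_j\rangle^2\le J+n. \tag{4.1}$$

The left-hand sides are continuous functions of the Gram matrix of the vectors $u_j,a_i,b_i,o_j$, which ranges over a compact set. Hence in the actual run (4.1) holds up to errors that tend to $0$ in probability. Also $\|X-GU\|\le2\omega\lambda^{t_0}$, and $t_0$ is arbitrary.

The identity $\kappa^2G^TG=G+G^T-I$ now gives the first assertion. Success would imply $\langle o_j,\kappa Gu_j\rangle^2\ge15/16-o(1)$ for all $j$. This contradicts $\kappa^2(J+n)\le J/2$. ∎

For $\mu>0$ and $v=(\xi,\zeta)\in\mathbb R^J\times\mathbb R^N$, define a symmetric matrix $H_S$ by

$$\langle v,H_Sv\rangle=9\mu\big(\omega^2|(I-\lambda S)\zeta-\kappa U\xi|^2+|\xi|^2\big).$$

We have $\|G\|\le\omega$, and $\|\kappa GU\|\le2$ with probability tending to 1. In that case

$$\mu\le H_S\le90\mu\omega^2,\qquad H_S^{-1}(e_j,0)=\frac1{9\mu}(e_j,\kappa Gu_j). \tag{4.2}$$

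A product with $H_S$ costs two products with $S$ or $S^T$.

We shall also use the following consequence of the variation of constants formula. Let $\dot v=-Hv+ap(t)+d$, $v(0)=0$, with $H\ge\mu$, $|p|\le1$ and $|d|\le a/1000$. Then $|v|\le2a/\mu$. If $|p-\bar p|\le0.002$ on an interval of length $10/\mu$, then at its end

$$|v-aH^{-1}\bar p|\le0.004\,a/\mu. \tag{4.3}$$

**Proof of the lower bounds in Theorem 2.1:** We use random instances, so it suffices to consider deterministic algorithms. The functions below enter $\mathcal F_r(L)$ after a translation, the addition of a constant and division by a constant $C_0=C_0(r)$. So we study their $C_0\tau$-solutions on $[0,T/C_0]$. Let $\varsigma$ be smooth, equal to the identity on $[-2,2]$, and constant on each side of $[-3,3]$.

*The term $T^{1/2}\tau^{-1/r}$.* Put $\epsilon=T^{-1/2}$, $a=\delta^r=1000C_0\tau$ and $J=\lfloor\sqrt T/(2C_0\delta)\rfloor$. Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. Write $\psi_j(s)=\psi(s/\delta-j+1)$. Consider

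$$-\varsigma(\epsilon s)+a\delta\sum_{j\le J}\pm\psi_j(s)\qquad\text{and}\qquad -\varsigma(\epsilon s)+\tfrac12\langle v,H_Sv\rangle-a\delta\sum_{j\le J}\psi_j(s)\varsigma(\xi_j/\delta).$$

For small $c$, every admissible curve has $\epsilon/2\le\dot s\le3\epsilon/2$ in both cases. So it crosses all $J$ bumps.

In the first function the signs are random. They can be read off from $\dot s$, and one evaluation reveals at most one of them. Hence $n_1\ge n_2\ge J$.

In the second function take $\mu=30\epsilon/\delta$ and $\omega^2=L/\mu$. Then $|v|\le2a/\mu\le\delta$, so the cut-off in $\xi_j$ is inactive. Each plateau lasts at least $10/\mu$. By (4.2) and (4.3), the curve determines every $\kappa Gu_j$ within $1/4$. If $\omega\ge8$, Lemma 4.2 shows that $n_1\ge J\omega/16$, which is of order $\sqrt{JLT}$. If $\omega<8$, this order is already reached by $J$.

*The term $T^{3/4}$.* We may assume that $T$ is large. Put $\delta=T^{-1/4}$, $J=\lfloor c_1T^{3/4}\rfloor$ and $\mu=200$, and let $c_1$ and $a$ be small constants. Define

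$$\Phi_1(z,Y,v)=\Phi(z,Y)-a\langle v,p(y)\rangle,$$

where the linear or quadratic map $p$ and a matrix $H\ge\mu$ are specified below. With $x=\delta(z,Y,v)$ put

$$\Xi=\delta^4\Big(|z|^2+\sum z_j^4\Big)+\delta^2(|Y|^2+|v|^2),\qquad f(x)=\chi(\Xi)\,\varsigma(\delta^3\Phi_1)+\tfrac12\delta^3\langle v,Hv\rangle. \tag{4.4}$$

Here $\chi$ is smooth, equals 1 on $[0,1]$ and vanishes beyond 2. By Lemma 4.1(i), on $\{\Xi\le2\}$ all $x$-derivatives of positive order of $\Xi$ and $\delta^3\Phi_1$ are bounded independently of $T$ and of the dimension. So the first term of $f$ is bounded, and so is each of its derivatives.

We use the time variable $\delta t$. As long as the cut-offs are inactive, an admissible curve is then a $C_0\tau\sqrt T$-solution for $\Phi_1+\frac12\langle v,Hv\rangle$. It is defined up to time $T^{3/4}/C_0\ge C_*J$. Choose $c$ so that $C_0\tau\sqrt T\le a/1000$.

While $|y|\le1$, we have $|v|=O(a)$, and the force of $v$ on $Y$ is $O(a^2)$. So for small $a$, $(z,Y)$ is a $c_*$-solution for $\Phi$. By Lemma 4.1(iii) and continuity, this persists up to the end of $I_J$, and the cut-offs remain inactive. Thus (4.3) applies at the end of every $I_j$, with $\bar p=p(e_j/4)$.

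For type 1 take $p(y)=(y,0)$, $H=H_S$ and $\omega^2=L/\delta$. The curve determines every $\kappa Gu_j$ within $36\cdot0.004<1/4$. Lemma 4.2 gives $n_1\ge J\omega/16$, which is of order $\sqrt L\,T^{7/8}$.

For type 2 take $H=\mu I$ and $p(y)=\Gamma(y\otimes y)$. Here $\Gamma$ is an $N\times J^2$ matrix with independent Gaussian entries of mean 0 and variance $1/N$. With probability tending to 1 we have $\|\Gamma\|\le2$, and then the curve determines every $\Gamma(e_j\otimes e_j)$ within $1/4$.

An evaluation at a point with components $y,v$ depends on $\Gamma$ only through $\Gamma(y\otimes\cdot)$, $\Gamma(\cdot\otimes y)$ and $\Gamma^Tv$. Let $V$ and $V'$ be the spans of these components after $n\le J/2$ evaluations. Given the answers, the block of $\Gamma$ from $V^\perp\otimes V^\perp$ to $V'^\perp$ is still Gaussian with the original variance, and it is independent of the other blocks.

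Some $j$ satisfies $|P_{V^\perp}e_j|^2\ge1/2$. So $\Gamma(e_j\otimes e_j)$ contains an independent Gaussian component with variance at least $1/(4N)$ in each of at least $N-n$ directions. The probability that it lies in a given ball of radius $1/4$ tends to 0. Hence $n_2>J/2$. Together these four estimates give (2.1). ∎

For the lower bounds in Theorem 2.2, take $L=1$ and add one coordinate. Let $g$ be this coordinate and $B=1$. Replace the quadratic term $Q$ of the above functions by $\varsigma(Q)$. This changes nothing near the solutions, and it gives (A1) because $|\nabla Q|^2\le CQ$.

**Proof of Corollary 2.3:** For the upper bounds take $T=12/\varepsilon^2$. By (3.4), the computed curve has a point with $|\dot u|\le\varepsilon/2$, and there $|\nabla f|\le\varepsilon$. For the lower bounds use (4.4), with $T$ a small multiple of $\varepsilon^{-2}$. By Lemma 4.1(iii), the gradient exceeds $\varepsilon$ until the end of $I_J$. So the curve must contain all $J$ pulses. ∎

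## 5 Some properties of a cubic gradient system

In this section we prove Lemma 4.1. The variables $z_1,z_2,\dots$ move one after the other from the unstable value 0 to the stable value 1. The moving variable produces two oscillating signals. These damp the perturbations of distant variables through auxiliary variables $w_i$.

Put $\theta=1/100$, and let $\sigma>0$ be a sufficiently small absolute constant. The constants in $C$ and $O(\cdot)$ are independent of $\sigma$ and of all parameters chosen later. No parameter depends on $J$.

Write $b(z)=z(1-z)$ and $b_i=b(z_i)$. With $z_0=1$ and $z_{J+3}=0$ let

$$V(z)=\sum_{i=1}^{J+2}\Big(-\tfrac12z_i^2+\tfrac{1+3\sigma}3z_i^3-\sigma z_{i-1}^2z_i\Big).$$

Then

$$-\partial_iV=b_i+\sigma(z_{i-1}^2-z_i^2)+2\sigma z_i(z_{i+1}-z_i). \tag{5.1}$$

For a large even number $m$ put $[i]=\lfloor i/m\rfloor\bmod4$. Note that $[i]=[j]+2$ in $\mathbb Z_4$ implies $|i-j|>m$.

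**Lemma 5.1** *There are continuous 1-periodic functions $c^\circ,k^\circ$, vanishing at $0$, such that the solution operator over one period of*

$$X'=-\begin{pmatrix}0&c^\circ(s)\\c^\circ(s)&k^\circ(s)\end{pmatrix}X$$

*has norm at most $1/4$.*

**Proof:** Let $E=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $D_t=\operatorname{diag}(1,t)$. Five bumps with disjoint supports produce the operator $D_te^{-E}D_{\coth^21}e^{E}D_t$, for any $t>0$. Its upper left entry is $\cosh^21-\coth^21\,\sinh^21=0$. The other entries are $O(t)$ as $t\to0$. ∎

The signals are produced by the following cubic polynomials. Let $S$ be continuous and vanish outside $[1/4,3/4]$, and let $\alpha>0$. The functions $(\lambda-z)^{-2}$, $\lambda\ge4$, span a dense subspace of $C[-1,2]$. Indeed, expansion at $\lambda=\infty$ shows that a measure annihilating them has vanishing moments. So there are $\lambda_l\ge4$ and $\gamma_l$, $l\le l_0$, with

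$$\Big|S/b^2-\sum_l\gamma_l(\lambda_l-z)^{-2}\Big|\le\alpha/2\quad\text{on }[-1,2].$$

For variables $q=(q_{il})$ and $p=(p_a)_{a\in\mathbb Z_4}$ define the *generator*

$$\Gamma_S=W\sum_{i,l}\Big(\tfrac12(\lambda_l-z_i)q_{il}^2-q_{il}b_i\Big)+W'\sum_a p_a\Big(\tfrac12p_a-\sum_{[i]=a+2}\sum_l\gamma_lq_{il}^2\Big).$$

**Lemma 5.2** *Let $W=\sigma/(4l_0)$, and let $W'>0$ be sufficiently small, independently of $J$ and $m$. Suppose that*

$$z_i\in[-1,2],\qquad \sum b_i^2\le1,\qquad |q|\le2\sqrt{l_0},\qquad |p_a|\le2+\sum|\gamma_l|. \tag{5.2}$$

*Then the Hessian of $\Gamma_S$ in $(q,p)$ is at least $W'/2$. If also $\nabla_q\Gamma_S=0$, then*

$$|q_{il}|\le|b_i|,\qquad \Big|\sum_l\gamma_lq_{il}^2-S(z_i)\Big|\le\alpha b_i^2,\qquad |\partial_{z_i}\Gamma_S|\le\sigma|b_i|.$$

**Proof:** The $q$-block of the Hessian is diagonal, with entries $W(\lambda_l-z_i)-2W'\gamma_lp_{[i]+2}\ge W$. The $p$-block is $W'I$, and the mixed block is bounded by a fixed multiple of $W'$. This gives the first assertion. The equation $\nabla_q\Gamma_S=0$ means

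$$q_{il}=\frac{b_i}{\lambda_l-z_i-2(W'/W)\gamma_lp_{[i]+2}},$$

which gives the first two estimates. The third follows from $\partial_{z_i}\Gamma_S=-W\sum_l(q_{il}^2/2+q_{il}b'(z_i))$. ∎

We now choose the remaining parameters, in the following order.

1. Let $n=\lceil6\log_2(1/\sigma)\rceil$ and $s(z)=3n(z-1/3)$. Put $S_c(z)=3nb(z)c^\circ(s(z))$ on $[1/3,2/3]$, and $S_c=0$ elsewhere. Take a generator for $S_c$ with $\alpha=\sigma^3/(1+\max|S_c|)$. Call its signals $c_a$ and its second weight $W_c'$.

2. Let $k_*=100/W_c'$. Let $\hat k$ be continuous, equal to $3nb(z)k^\circ(s(z))$ on $[1/3,2/3]$, nonnegative elsewhere, and equal to $k_*$ outside $[1/4,3/4]$. Take a generator, with the same $\alpha$, for $S_k=\hat k-k_*+S_c^2/\sigma$. Call its signals $k_a$.

3. Choose $\rho\le\sigma^{10}$ small, then $m\ge20$ large, then $M$ large, and finally $c_*$ small.

Define

$$\Psi=V+\Gamma_{S_c}+\Gamma_{S_k}+\sum_i\Big(\sigma\big(\tfrac12y_i^2-y_ib_i\big)+c_{[i]}y_iw_i+\tfrac12(k_*+k_{[i]})w_i^2\Big).$$

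Let $Z$ collect the $y_i$ and the variables $q,p$ of both generators. Put

$$\Phi(z,w,\hat Z)=\Psi(z,w,M\hat Z),\qquad Y=(w,\hat Z).$$

The vector $y$ of Lemma 4.1 is $(y_1,\dots,y_J)$. Every term of $\Psi$ either couples equal or neighbouring indices, or is one of eight signals times a bounded quadratic form in $Y$. This gives Lemma 4.1(i).

We start at $z=(\theta,\sigma/2,0,\dots,0)$, $w=0$, with $Z$ chosen such that $R:=\nabla_Z\Psi$ vanishes. For small weights $W'$ such a $Z$ exists, since the equations for $p$ form a contraction.

**Proof of Lemma 4.1(ii), (iii):** Let $t_j$ be the first time with $z_j=\theta$. We call $[t_j,t_{j+1}]$ *stage $j$*. In this stage put

$$x_i=1-z_i\ \ (i<j),\qquad x_i=z_i\ \ (i>j),\qquad X_i=(x_i,w_i).$$

An index $i$ is *damped* if $[i]=[j]+2$. It is *far* if $|i-j|\ge m/2$, and *near* otherwise. Damped indices are far.

Each $i$ is damped in $m$ consecutive stages out of $4m$. So there is a periodic function $\eta_i(j)\in[0,3m]$ that increases by 3 after each such stage and decreases by 1 after all others. For $i\ge j+2$ put

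$$\psi_i(j)=\min\big(i-j,\,4m+\eta_i(j)\big),\qquad B_i(j)=\sigma^{(3\psi_i(j)-1)/2}.$$

Then $B_i(j+1)=\sigma^{-3/2}B_i(j)$ if $i$ is not damped, and $B_i(j+1)\ge\sigma^{9/2}B_i(j)$ if it is. Checking the two cases for $\psi_{i-1}$ gives

$$2\psi_{i-1}(j)-\psi_i(j)\ge\min(i-j-2,\,m)\qquad(i\ge j+3). \tag{5.3}$$

We prove by induction that at time $t_j$

$$\sigma\theta^2/10\le z_{j+1}\le\sigma,\qquad |w|\le\rho/2,\qquad |R|\le M^{-1/2},$$
$$\sum_{i<j}4^{\min(j-i,m)}|X_i|^2\le\sigma,\qquad \sum_{i\ge j+2}\frac{|X_i|^2}{B_i(j)^2}\le1. \tag{5.4}$$

This is true for $j=1$. Let $j\le J$, and let $[t_j,t^*]$ be the maximal interval on which (5.2) holds for both generators and

$$0\le z_j\le\tfrac32,\quad |z_{j+1}|\le\theta,\quad \sum_{i\ne j,j+1}x_i^2\le\theta^2,\quad \sum_{i\text{ far}}x_i^2\le\rho^4,\quad |w|\le\rho,\quad \sum y_i^2\le4. \tag{5.5}$$

We shall see that all these bounds, except $z_{j+1}\le\theta$, hold strictly. So $t^*=t_{j+1}$, unless the solution ends earlier.

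*Step 1: elimination of $Z$.* By Lemma 5.2 and $|w|\le\rho$, the matrix $\Psi_{ZZ}$ is uniformly positive definite. The second derivatives of $\Psi$ and the velocity $(\dot z,\dot w)$ are bounded independently of $J$ and $M$. If $d_Z$ denotes the defect in $\hat Z$, then

$$\dot R=\Psi_{ZZ}(-M^2R+Md_Z)+\Psi_{Zz}\dot z+\Psi_{Zw}\dot w.$$

So $|R|\le M^{-1/2}$ persists if $M$ is large.

Up to errors whose Euclidean norm tends to 0 as $M\to\infty$, we may therefore use the equations $R=0$. They give $y_i=b_i-c_{[i]}w_i/\sigma$ and the estimates of Lemma 5.2. The signals differ from the corresponding sums $\sum\gamma_lq_{il}^2$ by $-\sum_{[i]=a}y_iw_i$ and $-\frac12\sum_{[i]=a}w_i^2$, each divided by the respective weight $W'$. For small $\rho$, the bounds on $y,q,p$ therefore hold strictly.

With $\tilde k_a=k_*+k_a-c_a^2/\sigma$ we obtain

$$\dot z_i=-\partial_iV+O(\sigma)b_i-c_{[i]}b'(z_i)w_i+d_i,\qquad \dot w_i=-c_{[i]}b_i-\tilde k_{[i]}w_i+d_i'. \tag{5.6}$$

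Here $|(d,d')|\le\sigma^{12m}$, by the choice of $M$ and $c_*$.

Only $z_j$ can lie in $[1/4,3/4]$. Hence

$$|c_{[i]}-S_c(z_j)|\le\sigma,\quad |\tilde k_{[i]}-\hat k(z_j)|\le\sigma\qquad(i\text{ damped}),$$
$$|c_{[i]}|\le\sigma,\quad |\tilde k_{[i]}-k_*|\le\sigma\qquad(\text{otherwise}). \tag{5.7}$$

If $i$ is near, all indices of the class $[i]+2$ are far. This gives the sharper bound

$$|c_{[i]}|\le4\rho/W_c'\qquad(i\text{ near}). \tag{5.8}$$

*Step 2: the front.* By (5.1) and (5.6), $\dot z_j=b(z_j)+O(\sigma)$. So $z_j$ crosses $[1/4,3/4]$ at most once, monotonically and within time $O(1)$, and

$$|1-z_j(t)|\le C\big(\sigma+e^{-0.9(t-t_j)}\big).$$

In particular $z_j$ stays in $[\theta,1+C\sigma]$. For $i=j+1$ and $i=j+2$ we have

$$\dot z_i=a_iz_i+\sigma z_{i-1}^2+O(\sigma^{10}),\qquad 0.98\le a_i\le1.02. \tag{5.9}$$

Thus $0.96z_{j+1}\le\dot z_{j+1}\le1.02z_{j+1}+3\sigma$. With $\Delta=t^*-t_j$ this gives

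$$z_{j+1}(t)\le\theta e^{-0.96(t^*-t)},\qquad e^{1.04\Delta}\le\sigma^{-1.1}. \tag{5.10}$$

If $t^*=t_{j+1}$, it also gives $\Delta\ge0.9\log(1/\sigma)$, and $z_{j+1}\ge\theta/3$ during the last time unit.

*Step 3: the damping.* For $i\ne j$, equation (5.6) takes the form

$$\dot X_i=\begin{pmatrix}a_i&-c_{[i]}(1-2x_i)\\-c_{[i]}(1-x_i)&-\tilde k_{[i]}\end{pmatrix}X_i+\binom{h_i}0+\tilde d_i,\qquad |\tilde d_i|=|(d_i,d_i')|.$$

For $i>j$ we have $0.98\le a_i\le1.02$ and $h_i=\sigma z_{i-1}^2$. For $i<j$ we have $-1.02\le a_i\le-0.98$ and $|h_i|\le C\sigma\sum_{|l-i|\le1}|1-z_l|$. Let $P_i(t,t')$ be the solution operator of the homogeneous part. We claim that

$$\|P_i(t,t')\|\le Ce^{1.04(t-t')}\ \ (i>j),\qquad \|P_i(t,t')\|\le Ce^{-0.9(t-t')}\ \ (i<j). \tag{5.11}$$

If $i$ is not damped, this follows from (5.7), with $C=1$. The same argument applies to damped $i$ while $z_j\notin[1/4,3/4]$. The passages through $[1/4,1/3]$ and $[2/3,3/4]$ contribute a bounded factor.

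While $z_j\in[1/3,2/3]$, use $s=s(z_j)$ as the independent variable. Since $\dot s=3nb(z_j)(1+O(\sigma))$ and $|x_i|\le\rho^2$, the system is that of Lemma 5.1 up to coefficients of size $O(\sigma+1/n)$. So each of the $n$ periods contracts by a factor $1/2$. This proves (5.11). It also shows that, for a complete stage,

$$\|P_i(t_{j+1},t_j)\|\le C2^{-n}\sigma^{-1.1}\le C\sigma^{4.9}\qquad(i>j\text{ damped}). \tag{5.12}$$

*Step 4: the variables ahead of the front.* Put $N_i=\max_te^{1.04(t^*-t)}|X_i(t)|$ and $D_i=\int_{t_j}^{t^*}|\tilde d_i|\,dt$. Then $(\sum D_i^2)^{1/2}\le\sigma^{12m-1}$. By (5.4), (5.10) and (5.11),

$$N_{j+2}\le O(\sigma^{1.4})+\sigma\theta^2/0.88\le\sigma,$$
$$N_i\le C\sigma^{-1.1}\big(|X_i(t_j)|+D_i\big)+C\sigma N_{i-1}^2\qquad(i\ge j+3).$$

Write $N_i=\nu_i\sigma^{-3/2}B_i(j)$. Then $\nu_{j+2}\le1$, and (5.3) gives

$$\nu_i\le C\sigma^{0.4}\,\frac{|X_i(t_j)|+D_i}{B_i(j)}+C\sigma^{1/2}\nu_{i-1}^2 .$$

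Since $B_i(j)\ge\sigma^{10.5m}$, it follows that all $\nu_i\le1$ and $\sum_{i\ge j+3}\nu_i^2\le C\sigma^{0.8}$.

Suppose the stage is complete, and let $i\ge j+3$. If $i$ is not damped, then $|X_i(t_{j+1})|\le\nu_iB_i(j+1)$. If $i$ is damped, (5.12) and (5.3) give

$$\frac{|X_i(t_{j+1})|}{B_i(j+1)}\le C\sigma^{0.4}\frac{|X_i(t_j)|}{B_i(j)}+C\sigma^{-5.6}\frac{D_i}{B_i(j)}+\sigma\nu_{i-1}^2 .$$

This restores the last inequality of (5.4). Moreover, (5.9) and Step 2 yield

$$\sigma\theta^2/9-O(\sigma^{1.4})\le z_{j+2}(t_{j+1})\le\sigma,$$

which restores the first.

*Step 5: the variables behind the front.* Let $\Lambda(t)^2=\sum_{i<j}4^{\min(j-i,m)}|X_i(t)|^2$. By (5.11),

$$\Lambda(t)\le C\sqrt\sigma\,e^{-0.9(t-t_j)}+C\sigma\int_{t_j}^te^{-0.9(t-t')}\big(\Lambda(t')+1\big)\,dt'.$$

Gronwall's inequality gives $\Lambda(t)\le C\sqrt\sigma\,e^{-(t-t_j)/2}+C\sigma$.

At the end of a complete stage, both $\Lambda$ and $|(1-z_j,w_j)|$ are $O(\sigma^{0.8})$. The passage to $j+1$ at most doubles the weights. So the fourth inequality of (5.4) is restored.

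*Step 6: the variables $w$.* By Steps 4 and 5, the far $X_i$ have total norm at most $2^{1-m/2}<\rho^2$. By (5.6)-(5.8) and $k_*=100/W_c'$, the near $w_i$ have total norm at most

$$\tfrac12\rho\,e^{-(t-t_j)}+\rho/20.$$

Hence $|w|<\rho$ throughout, and $|w(t_{j+1})|\le\rho/2$. All the required bounds in (5.2) and (5.5) are now strict, and the induction is complete.

By (5.10), each stage lasts at most $C\log(1/\sigma)$. The passage of $z_j$ through $[0.49,0.51]$ lasts at least $0.07$, and it takes place at time $t_j+O(1)$. During it $|b_j-1/4|\le10^{-4}$, and all other $b_i$ have total norm $O(\sqrt\sigma)$. Since $y_i=b_i-c_{[i]}w_i/\sigma$ up to arbitrarily small errors, (ii) follows.

The upper bounds in (iii) follow from the estimates above. The lower bound on $\nabla_z\Phi$ follows from $\dot z_{j+1}\ge0.096\,\sigma\theta^2$. ∎

## References

[1] Agmon, S., Nirenberg, L., *Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space*, Comm. Pure Appl. Math., **20** (1967), pp. 207–229.

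[2] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A., *"Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions*, Proc. ICML (2017).

[3] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A., *Lower bounds for finding stationary points I*, Math. Program., **184** (2020), pp. 71–120.

[4] Corless, R.M., *A new view of the computational complexity of IVP for ODE*, Numer. Algorithms, **31** (2002), pp. 115–124.

[5] Dereziński, M., Epperly, E.N., Meyer, R.A., *The matrix-vector complexity of Ax = b*, arXiv:2602.04842 (2026).

[6] Hochbruck, M., Lubich, Ch., *On Krylov subspace approximations to the matrix exponential operator*, SIAM J. Numer. Anal., **34** (1997), pp. 1911–1925.

[7] Jin, C., Ge, R., Netrapalli, P., Kakade, S.M., Jordan, M.I., *How to escape saddle points efficiently*, Proc. ICML (2017).

[8] Kacewicz, B.Z., *How to increase the order to get minimal-error algorithms for systems of ODE*, Numer. Math., **45** (1984), pp. 93–104.

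[9] Meerkov, S.M., *Principle of vibrational control: theory and applications*, IEEE Trans. Automat. Control, **25** (1980), pp. 755–762.

[10] Nesterov, Y., Polyak, B.T., *Cubic regularization of Newton method and its global performance*, Math. Program., **108** (2006), pp. 177–205.

[11] Schötzau, D., Schwab, C., *Time discretization of parabolic problems by the hp-version of the discontinuous Galerkin finite element method*, SIAM J. Numer. Anal., **38** (2000), pp. 837–875.

[12] Schropp, J., *A dynamical systems approach to constrained minimization*, Numer. Funct. Anal. and Optimiz., **21** (2000), pp. 537–551.

[13] Schropp, J., *One- and multistep discretizations of index 2 differential algebraic systems and their use in optimization*, Konstanzer Schriften in Mathematik und Informatik, Nr. **148** (2001).

[14] Shamir, O., *A simple complexity lower bound for solving Ax = b*, arXiv:2609.10874 (2026).

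[15] Trefethen, L.N., *Approximation Theory and Approximation Practice*, (2013), SIAM, Philadelphia.

[16] Zhou, D., *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, arXiv:2606.05438 (2026).
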